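# Fluctuation Bounds for Max-Weight-α Policies, with the Optimal Exponent for α ≥ 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharifnassab, Tsitsiklis and Golestani proved that, under the Max-Weight policy, the queue lengths of a multi-hop switched network stay within $O(\Delta)$ of a fluid solution, where $\Delta$ measures the cumulative fluctuation of the arrivals. They asked whether this extends to Max-Weight-$\alpha$. We show that it fails for every $\alpha\neq1$, and we prove bounds that replace it. Let $L$ be $\Delta$ plus the size of the fluid solution. For $\alpha\ge1$, the deviation is $O(\Delta^{1/\alpha}L^{1-1/\alpha})$ for all arrival rates and initial states. For a given network, the constant depends only on $\alpha$ and, when $\alpha>1$, on the number of phases of the fluid solution, which we prove to be finite. For $\alpha<1$, the deviation is $O(\Delta^{\alpha}L^{1-\alpha})$ if no fluid queue drains to zero, and a Hölder bound with a smaller exponent holds in general. In this range the constants, and the smaller exponent, depend on the fluid solution. The exponents $1/\alpha$ and $\alpha$ cannot be improved. As a consequence, fluid solutions are unique for every $\alpha>0$.

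## 1. Introduction

This paper studies how closely a switched network follows its fluid model under the Max-Weight-$\alpha$ (MW-$\alpha$) policy, which gives a queue of length $x$ the weight $x^\alpha$. For $\alpha=1$, the main theorem of [1] bounds the error by a constant multiple of the cumulative fluctuation of the arrivals. We extend that theorem to other values of $\alpha$, and obtain:

- (a) a deterministic tracking bound for every $\alpha>0$, whose exponent is optimal when $\alpha\ge1$, and also when $\alpha<1$ and no fluid queue drains to zero;
- (b) a negative answer to the question, raised in [1], whether the linear bound survives for $\alpha\ne1$;
- (c) uniqueness of fluid solutions, finiteness of their number of phases on bounded intervals, and a polynomial rate of convergence to the fluid limit.

### 1.1. General Background

In a switched network, a scheduler picks one of finitely many service vectors in each time slot. The Max-Weight (MW) policy [5] picks one of largest total weight. Its MW-$\alpha$ variants have the same stability region but distribute the backlog differently, and they have been studied extensively in heavy traffic [6, 7, 8].

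Much of this analysis passes through a fluid model, so one needs to control the error of the fluid approximation. A deterministic bound is especially convenient, since it turns any concentration estimate for the arrivals into one for the queues.

### 1.2. Sensitivity Literature

The bound of [1] rests on a theorem about subgradient flows of piecewise linear convex functions [2]. That theorem does not extend to general convex functions [3], and the MW-$\alpha$ dynamics fall outside its scope. The extension to MW-$\alpha$ is posed as an open problem in [1, Section 7.3]. In [4, Section 10.3], the lack of such an extension is named as an obstacle to analyzing MW-$\alpha$ under heavy-tailed traffic.

For general $\alpha$, the closest result we know is [7, Theorem 4.3]. It shows that fluid-scaled paths approach the *set* of fluid solutions, with no rate. Transient estimates such as those of [8, 19] control the size of the queues under probabilistic assumptions, and do not measure the distance from a moving fluid solution.

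Our proofs draw on several earlier ideas.

- The potential in Section 5.2 is in the spirit of the convex sets of Dupuis and Ishii [9], and of boundedness theorems for products of projections [10].
- Uniformity over diagonal scalings, for a single projection, is the theorem of Stewart and Todd [12, 13].
- With identity weights, Proposition 3 is a continuous-time relative of the absolute convergence theorem of Güntürk and Thao [11].
- Section 6 adapts the method of following points of smallest slope across level sets, which comes from the study of gradient trajectories [14, 15]. See [18] for recent work on their non-oscillation.

### 1.3. Preview of Results

Let $Q$ be the queue length process and $q$ a fluid solution with the same initial state. The theorem of [1] reads $\|Q-q\|\le C\Delta$. We aim for
$$\|Q-q\|\le C\,\Delta^{\theta}L^{1-\theta},\qquad \theta=\min(\alpha,1/\alpha).$$

To see where $\theta$ comes from, take $\alpha>1$. A fluctuation of size $\Delta$ in a queue of length $L$ changes its weight by about $\Delta L^{\alpha-1}$. An empty queue must grow to $(\Delta L^{\alpha-1})^{1/\alpha}$ before its weight can compete.

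The difficulty is that this loss might compound. The short queue may later fill up, and its error then becomes a much larger error in weight, which acts on other short queues. We show that for $\alpha>1$ no compounding takes place. We split the deviation into two parts. The first has small weight and absorbs the fluctuations. The second may have large weight, but travels only a short total distance.

### 1.4. Outline

Section 2 describes the model. Section 3 states the main results, and Section 4 shows that the exponent is optimal. Sections 5 and 6 contain the proofs, with two lemmas deferred to the appendices. Section 7 discusses what remains open.

## 2. System Model and Preliminaries

### 2.1. Notation and Conventions

We write $\|\cdot\|$ for the maximum norm and $\operatorname{Var}$ for total variation. Inequalities and minima of vectors are componentwise. We fix $\alpha>0$ and put
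$$f(x)=\max(x,0)^\alpha,\qquad \theta=\min(\alpha,1/\alpha),\qquad \gamma=1-\alpha^{-2},$$
where $f$ acts componentwise on vectors. Unless stated otherwise, constants, including those in $O(\cdot)$, depend only on the network and on $\alpha$.

### 2.2. The Network Model and the MW-α Policy

We use the model of [1]. There are $n$ queues, a non-negative routing matrix $R$, and a finite set $\mathcal S\subset\mathbb R_+^n$ of service vectors. Given arrivals $A(k)\in\mathbb R^n_+$,
$$Q(k+1)=Q(k)+A(k)-(I-R)\min\big(\mu(k),Q(k)\big).$$
We keep the standing assumption of [1].

**Assumption 1.** The set $\mathcal S$ is closed under setting entries to zero.

The MW-$\alpha$ policy chooses any $\mu(k)\in\mathcal S(Q(k))$, where
$$\mathcal S(x)=\operatorname*{argmax}_{\mu\in\mathcal S}\ f(x)^T(I-R)\mu .$$
Weights $w_ix_i^\alpha$ with $w_i>0$ are also covered. As in [1, Lemma 4], one passes to another network by rescaling queue $i$, here by the factor $w_i^{1/(1+\alpha)}$.

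### 2.3. The Fluid Model

Fix $\lambda\in\mathbb R_+^n$ and let $\omega_\mu=\lambda-(I-R)\mu$.

**Definition 1 (Fluid Solutions).** A fluid solution is an absolutely continuous function $q\ge0$ such that, almost everywhere, $\dot q(t)=\sum_\mu s_\mu(t)\omega_\mu$, where $s(t)$ is a measurable probability vector supported on $\mathcal S(q(t))$.

The usual definition includes a term for idling at empty queues. Since empty queues have zero weight, Assumption 1 lets one absorb that term into $s$, exactly as in [1, Proposition 2]. Fluid solutions exist, as limit points of fluid-scaled queue processes; cf. [7, Theorem 4.3]. If $q$ is a fluid solution, so is $t\mapsto rq(t/r)$ for each $r>0$.

**Definition 2 (Phases).** A compact interval is a *phase* of $q$ if there is a set $J\subseteq\mathcal S$ such that $J\subseteq\mathcal S(q(t))$ throughout the interval, and $\dot q(t)\in\operatorname{Conv}\{\omega_\mu:\mu\in J\}$ almost everywhere on it.

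Subintervals of phases are phases, and the scaling above maps phases to phases.

### 2.4. Definable Functions

"Definable" refers to the real field expanded by all real power functions. This structure is o-minimal and polynomially bounded [16]. We use the following standard consequences [17].

- Definable sets and maps admit $C^1$ cell decompositions. Definable families of nonempty sets admit definable selections.
- The domain of a definable function of one variable splits into finitely many points and intervals on which the function is $C^1$, monotone and of constant sign. Their number is bounded over any definable family.
- If $g$ is definable and nonzero near $0^+$, then $\tau g'(\tau)/g(\tau)$ is bounded near $0^+$.

Let $\Phi(x)=\sum_i|x_i|^{1+\alpha}/(1+\alpha)$. On a phase that starts at $t_0$, the vector $\nabla\Phi(q(t))=f(q(t))$ is orthogonal to $\omega_\mu-\omega_{\mu'}$ for $\mu,\mu'\in J$. Hence $q(t)$ is the unique minimizer of $\Phi$ on
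$$q(t_0)+(t-t_0)\operatorname{aff}\{\omega_\mu:\mu\in J\}.$$
Thus *all phases of all fluid solutions of a network, for all $\lambda$, belong to one definable family.*

## 3. Main Result: Sensitivity

Consider any arrival sequence, any $\lambda\ge0$, and a fluid solution with $q(0)=Q(0)$. For an integer $k\ge1$, let
$$\Delta=1+\|\lambda\|+\max_{t<k}\Big\|\sum_{\tau=0}^{t}\big(A(\tau)-\lambda\big)\Big\|,\qquad L=\Delta+\max_{0\le t\le k}\|q(t)\| .$$

**Theorem 1 (Sensitivity of MW-α).** *For every network and every $\alpha>0$ there is a constant $C\ge1$ with the following property. Suppose that $[0,k]$ is a union of $N$ phases of $q$.*

*(a) If $\alpha\ge1$, then*
$$\|Q(k)-q(k)\|\le C^N\,\Delta^{1/\alpha}L^{1-1/\alpha}.$$
*For $\alpha=1$, the factor $C^N$ can be replaced by $C$.*

*(b) If $\alpha<1$, and $\Gamma\ge1$ satisfies $q(s)\le\Gamma q(t)$ for all $s\le t\le k$, then*
$$\|Q(k)-q(k)\|\le (2\Gamma)^{CN}\,\Delta^{\alpha}L^{1-\alpha}.$$

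*(c) If $\alpha<1$, then in all cases $\|Q(k)-q(k)\|\le C^N\Delta^{\vartheta}L^{1-\vartheta}$, with $\vartheta=C^{-N}$.*

The case $\alpha=1$ is the main theorem of [1]. As there, $\lambda$ need not lie in the capacity region. The next result shows that the hypothesis on phases always holds.

**Theorem 2 (Structure of Fluid Solutions).** *For every network, every $\alpha>0$, every $\lambda\ge0$ and every initial state, the fluid solution is unique, and each interval $[0,T]$ is a union of finitely many of its phases.*

In particular, each $q_i$ is piecewise monotone. So a finite $\Gamma$ exists exactly when no nonempty fluid queue becomes empty by time $k$.

For two common initial conditions the constant is uniform.

**Corollary 1.** *Let $\alpha>0$, and suppose that $Q(0)$ is zero or an invariant state of the fluid model. Then $\|Q(k)-q(k)\|\le C\Delta^\theta L^{1-\theta}$, where $C$ depends only on the network and on $\alpha$.*

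*Proof.* From an invariant state, $q$ is constant. From zero, uniqueness and scaling give $q(t)=tq(1)$. In both cases $N=\Gamma=1$. ∎

### 3.1. Convergence to Fluid Model Solutions

Both $N$ and $\Gamma$ are unchanged by fluid scaling. Applying Theorem 1 to $rq(\cdot/r)$ therefore gives a rate of convergence.

**Corollary 2.** *Fix a fluid solution $q$ and $T>0$. Let $Q^r(0)=rq(0)$, let $\Delta_r$ be the value of $\Delta$ for $k=\lceil rT\rceil$, and suppose that $\Delta_r\le r$. Then*
$$\sup_{t\le T}\Big\|\frac1rQ^r(\lfloor rt\rfloor)-q(t)\Big\|\le C_{q,T}\Big(\frac{\Delta_r}{r}\Big)^{\vartheta},$$
*where $C_{q,T}$ and $\vartheta>0$ do not depend on $r$ or on the arrivals. One can take $\vartheta=\theta$ if $\alpha\ge1$, or if no nonempty fluid queue becomes empty by time $T$.*

## 4. Optimality of the Exponent

**Theorem 3.** *For each $\alpha\neq1$ there is a single-hop network with three queues such that the following holds, with $\lambda=(1,1,1)$. For all integers $8\le B\le x$, the constant $q=(x,x,0)$ is a fluid solution, and some arrival sequence with $\Delta\le B+1$ at all times gives*
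$$\sup_k\|Q(k)-q\|\ge\tfrac14B^\theta x^{1-\theta}.$$

Fixing $B$ and letting $x$ grow shows that no bound in terms of $\Delta$ alone is possible, and that $\theta$ cannot be increased, even when $N=\Gamma=1$.

*Proof.* One queue, called bursty, receives $B$ units in slots $0,B,2B,\dots$ and nothing otherwise. The other two receive one unit per slot. In both networks below $(1,1,1)\in\mathcal S(q)$, so $q$ is a fluid solution.

*Case $\alpha<1$.* Let $\mathcal S$ be generated by $(1,1,1)$ and $(2,0,2)$ under Assumption 1, and let queue 3 be bursty. While $Q_1\ge2$, we have $(Q_1,Q_2)=(x-j,x+j)$, where $j$ counts the past slots with $\mu_1=2$. Suppose that $j<\frac14B^\alpha x^{1-\alpha}\le x/4$. Then, just after a burst,
$$Q_2^\alpha-Q_1^\alpha\le4jx^{\alpha-1}<B^\alpha\le Q_3^\alpha .$$
So $(2,0,2)$ is chosen and $j$ increases. Hence $j$ eventually reaches $\frac14B^\alpha x^{1-\alpha}$.

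*Case $\alpha>1$.* Let $\mathcal S$ be generated by $(1,1,1)$, $(2,0,1)$ and $(0,2,0)$, and let queue 2 be bursty. Then $Q_3$ never decreases, and $Q_1+Q_2\ge2x$ at all times.

Let $d=Q_2-Q_1$. If $d<0$, queue 1 is served by two units and queue 2 is not served, so $d$ increases by $1+A_2$. If $d\ge0$, it changes by at least $A_2-3$. Thus $d\ge-3$ always, and $d\ge B-3$ just after a burst. At such a time,
$$Q_2^\alpha-Q_1^\alpha\ge Q_2^{\alpha-1}d\ge(B-3)x^{\alpha-1}.$$
If $Q_3^\alpha$ is smaller than the right-hand side, then $(0,2,0)$ is chosen and $Q_3$ increases by one. So eventually $Q_3^\alpha\ge(B-3)x^{\alpha-1}$, which implies the claim. ∎

## 5. Proof of Theorem 1

Section 5.1 reduces the network to a path that moves almost downhill along finitely many directions. Section 5.2 bounds such paths in terms of weights. Section 5.3 deduces, by duality, a bound on the distance traveled when the weights are linear. Section 5.4 deals with the motion of the fluid solution, and Section 5.5 combines these tools.

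### 5.1. From Networks to Descending Paths

Let $\mathcal E=\{(I-R)(\mu-\mu'):\mu,\mu'\in\mathcal S\}$. This set is finite and symmetric.

**Definition 3.** Given $q$ and $\delta>0$, an absolutely continuous path $z$ is *$\delta$-descending* if $q_i+z_i\ge-\delta$ for all $i$, and $\dot z=-\sum_{e\in\mathcal E}c_e(t)e$ for measurable $c_e\in[0,1]$ such that, almost everywhere,
$$c_e>0\quad\Longrightarrow\quad e^T\big(f(q+z)-f(q)\big)\ge-\delta^\alpha. \tag{1}$$

**Proposition 1.** *There is a path $z$ on $[0,k]$ with $z(0)=0$ and $\|Q(k)-q(k)-z(k)\|\le\Delta$ such that, for a constant $K\ge1$:*

- *if $\alpha\le1$, then $z$ is $K\Delta$-descending;*
- *if $\alpha>1$ and $L'\ge L$, then $z$ is $K\Delta^{1/\alpha}L'^{\,1-1/\alpha}$-descending for as long as $\|z\|\le L'$.*

*Proof.* Let $\xi(j)=\min(\mu(j),Q(j))$, and put
$$X(t)=Q(0)+\lambda t-(I-R)\int_0^t\xi(\lfloor s\rfloor)\,ds,\qquad z=X-q .$$
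Then $Q(j)-X(j)=\sum_{\tau<j}(A(\tau)-\lambda)$. For $j=\lfloor t\rfloor$ we get $\|Q(j)-X(t)\|=O(\Delta)$, and in particular $X_i\ge-O(\Delta)$.

The vector $\xi(j)$ is a convex combination of vectors $\mu\in\mathcal S$ obtained from $\mu(j)$ by zeroing some entries $i$ with $Q_i(j)<\mu_i(j)$. Those queues have weight $O(1)$, and $R\ge0$. So each such $\mu$ maximizes $f(Q(j))^T(I-R)\mu$ up to $O(1)$.

Therefore $-\dot z$ is a convex combination of vectors $e=(I-R)(\mu-\mu')$, with $\mu'\in\mathcal S(q(t))$, that satisfy $e^Tf(Q(j))\ge-O(1)$ and $e^Tf(q(t))\le0$. Finally, $\|f(Q(j))-f(X(t))\|$ is $O(\Delta^\alpha)$ if $\alpha\le1$. It is $O(\Delta L'^{\,\alpha-1})$ if $\alpha>1$ and $\|z\|\le L'$. ∎

### 5.2. A Bound on Weights

For $y\ge0$, define
$$\psi_\alpha(y,v)=\begin{cases}(y+v)^\alpha-y^\alpha,&v\ge-y,\\-|v|^\alpha,&v<-y.\end{cases}$$
For $v\ge-y$, this is the change in weight caused by a displacement $v$. Its normalized inverses are
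$$\chi_P(\nu)=\alpha\max(P,1)^{1-1/\alpha}\,\psi_{1/\alpha}(P,\nu)\quad(0\le P<\infty),\qquad\chi_\infty(\nu)=\nu .$$
The map $(P,\nu)\mapsto\chi_P(\nu)$ is continuous on the compact set $[0,\infty]\times[-3,3]$, and strictly increasing in $\nu$. Let
$$\beta_P(\nu,\pi)=\int_\pi^\nu\big(\chi_P(s)-\chi_P(\pi)\big)\,ds\ \ge0 .$$
By compactness, uniformly in $P$ and in $\nu,\pi\in[-3,3]$,
$$\beta_P(\nu,\pi)\to0\quad\text{if and only if}\quad|\nu-\pi|\to0. \tag{2}$$

In the next proposition, $\pi_i$ is a normalized change in weight, and $a_i$ is the scale of the displacement needed to produce it. The ratios of the $a_i$ may be arbitrarily large.

**Proposition 2.** *For every finite set $\mathcal E\subset\mathbb R^n$ there is $\eta\in(0,1/2]$ with the following property. Let $0\le h\le n$. On $[t_0,t_1]$, let $c_e\ge0$ be integrable, and let $a_i>0$ be absolutely continuous, with $a_i\le2a_j$ for $i\le j$. Let $\pi$ be continuous, with $\|\pi\|\le1$ and $\|\pi(t_0)\|\le\eta$. Suppose that:*

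1. *almost everywhere, $c_e>0$ implies $e^T\pi\ge-\eta$;*
2. *for $i\le h$, the function $\pi_i$ is absolutely continuous and $a_i\dot\pi_i=-\sum_ec_ee_i$;*
3. *for $i>h$, there is $P_i(t)$ such that $v_i=a_i\chi_{P_i}(\pi_i)$ is absolutely continuous with $\dot v_i=-\sum_ec_ee_i$, and both $a_i$ and $a_i\int_0^\nu\chi_{P_i}$ are nondecreasing in time, for each $\nu$;*
4. *$\operatorname{Var}(a_i/a_j)\le\eta$ for $i<j\le h$, and $\operatorname{Var}_{[t_0,t]}a_i\le\eta\,a_{h+1}(t)$ for all $t$ if $i\le h<n$.*

*Then $\|\pi\|\le1/2$ on $[t_0,t_1]$.*

The natural energy can increase, because motion slightly uphill is allowed. We modify the energy so that its gradient is exactly orthogonal to every such direction.

Fix $m\le n$ and restrict all vectors to their first $m$ coordinates. For $j=1,\dots,m$, define a finite set $\mathcal E_j$ recursively. Take the members of $\mathcal E$, and the differences of two members of the same $\mathcal E_i$ with $i<j$. Keep those whose first nonzero entry is in position $j$, and divide each by that entry.

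Call a pair $(J,\nu)$, with $J\subseteq\{1,\dots,m\}$ and $\nu\in[-3,3]^m$, *admissible* if for each $j\in J$ some member of $\mathcal E_j$ is orthogonal to $\nu$. Let $l(J)=\sum_{j\in J}2^{j-1}$. Given numbers $p_l$, the *reward* of $J$ is
$$\Pi(J)=\sum_{j\in J}a_j\,p_{\,l(J\cap[j,m])}.$$

**Lemma 1.** *For each $\varepsilon>0$ there are $\eta'>0$ and $0<p_0<\dots<p_{2^m}=\varepsilon$ with the following property. Let $0<a_i\le2a_j$ for $i\le j$, let $P_i\in[0,\infty]$, and let $\pi\in[-1,1]^m$. If $(J,\nu)$ maximizes*
$$\Pi(J)-\sum_{i\le m}a_i\beta_{P_i}(\nu_i,\pi_i)$$
*over admissible pairs, then every $e\in\mathcal E$ with $e^T\pi\ge-\eta'$ satisfies $e^T\nu\ge0$.*

The proof is in Appendix A.

*Proof of Proposition 2.* Let $K_0\ge1$ bound the $\ell^1$ norms of the members of $\mathcal E$. Put $F_1=1/2$. Given $F_m$, use (2) to choose $\varepsilon_m\in(0,1]$ such that $\beta_P(0,x)\le24n\varepsilon_m$ implies $|x|\le F_m$. Let $\eta_m$ be given by Lemma 1 for $m$ and $\varepsilon_m$. Then choose
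$$0<F_{m+1}\le\min\{F_m,\ \varepsilon_m,\ \eta_m/(2K_0)\}$$
such that $|x|\le F_{m+1}$ implies $\beta_P(0,x)\le\varepsilon_m$. Set $\eta=F_{n+1}$.

We prove that $|\pi_m|\le F_m$ throughout, by downward induction on $m$. By the induction hypothesis, the coordinates after $m$ contribute at most $\eta_m/2$ to $|e^T\pi|$. After restriction to the first $m$ coordinates, $c_e>0$ therefore implies $e^T\pi\ge-\eta_m$.

If $m\le h$, divide all $a_i$ and $c_e$ by $a_m(t)$, which preserves condition 2. Now, whether or not $m\le h$, the function $a_m$ is nondecreasing, and $\operatorname{Var}_{[t_0,t]}a_i\le2\eta a_m(t)$ for $i\le\min(h,m)$.

For $i\le h$ put $P_i=\infty$ and $v_i=a_i\pi_i$, so that $\dot v_i=-\sum_ec_ee_i+\dot a_i\pi_i$. Define
$$\mathcal L(t)=\max_{(J,\nu)\text{ admissible}}\Big\{\Pi(J)+\sum_{i\le m}\Big(\nu_iv_i-a_i\int_0^{\nu_i}\chi_{P_i}\Big)\Big\}.$$
The $i$th summand equals $a_i\beta_{P_i}(0,\pi_i)-a_i\beta_{P_i}(\nu_i,\pi_i)$. So Lemma 1 applies to the maximizers, and
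$$\mathcal L\ge a_m\beta_{P_m}(0,\pi_m),\qquad \mathcal L(t_0)\le4n\varepsilon_ma_m(t_0).$$

Use a maximizer $(J,\nu)$ at time $t$ as a competitor at time $s<t$. With the monotonicity in condition 3, this gives
$$\mathcal L(t)-\mathcal L(s)\le\int_s^t\Big(-\sum_ec_e\,e^T\nu+\varepsilon_m\sum_{i\le m}|\dot a_i|+8\sum_{i\le\min(h,m)}|\dot a_i|\Big).$$
The integrand has an integrable bound independent of $\nu$. Hence $\mathcal L$ is the sum of an absolutely continuous function and a nonincreasing one, and its increments are at most the integral of its derivative.

Let $s\uparrow t$ at a Lebesgue point. By Lemma 1, the first term contributes nothing positive to $\dot{\mathcal L}(t)$. Integrating the other two terms,
$$\mathcal L(t)\le(4n\varepsilon_m+2n\varepsilon_m+18n\eta)\,a_m(t)\le24n\varepsilon_ma_m(t).$$
Hence $|\pi_m(t)|\le F_m$. ∎

We take $\eta$ small enough to work for every ordering of the coordinates.

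### 5.3. A Bound on Displacement

**Proposition 3.** *For every finite symmetric set $\mathcal E$ and every $V$ there is $C_1$ with the following property. On $[t_0,t_1]$, let $D=\operatorname{diag}(d_i)$ have positive, absolutely continuous entries, with*
$$\sum_{i,j}\operatorname{Var}\frac{d_i}{d_i+d_j}\le V. \tag{3}$$
*Let $u$ and $b$ be absolutely continuous, with $\dot u=-\sum_ec_ee+\dot b$ and $c_e\in[0,1]$. Suppose that, for some $\sigma>0$, $c_e>0$ implies $e^TDu\ge\sigma$. Then*
$$\sup\|u\|+\operatorname{Var}u\le C_1\big(\|u(t_0)\|+\operatorname{Var}b\big).$$

*Proof.* Let $Z=\sum_{e:\,c_e>0}c_e\,ee^T/(e^TDu)$, so that $\dot u=-ZDu+\dot b$. Fix a time $t$, and solve $\dot\pi=DZ\pi$ backward from a coordinate vector at time $t$. The derivative of $\pi^Tu$ is then $\pi^T\dot b$. To bound $\|u(t)\|$, it suffices to bound $\pi$ by a constant.

Put $a_i=1/d_i$. In reversed time,
$$a_i\pi_i'=-\sum_{e:\,c_e>0}\frac{c_e\,e^T\pi}{e^TDu}\,e_i .$$
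After replacing $e$ by $-e$ whenever $e^T\pi<0$, this satisfies conditions 1 and 2 of Proposition 2 with $h=n$.

Split time into at most $1+9V/\eta$ intervals, on each of which the variation in (3) is at most $\eta/9$. Order the $a_i$ increasingly at the start of each interval. On that interval, $a_i\le2a_j$ and $\operatorname{Var}(a_i/a_j)\le\eta$ for $i<j$. The equation is linear, so we may rescale $\pi$ to have norm $\eta$ at the start. By Proposition 2 and continuity, the norm then never reaches 1. Thus $\|\pi\|$ grows by a factor of at most $1/\eta$ per interval. This proves the bound on $\sup\|u\|$.

To bound the variation, add a coordinate $u_{n+1}(t)=\int_{t_0}^t\sum_ec_e$, and replace $\mathcal E$ by $\{\pm(e,-1):e\in\mathcal E\}$. Choose a constant $d_{n+1}>0$ so small that $d_{n+1}u_{n+1}\le\sigma/2$ and the sum in (3) grows by at most 1. The enlarged system satisfies the hypotheses with $\sigma/2$ and $V+1$. The bound just proved, which does not depend on $\sigma$, controls $u_{n+1}$ and hence $\operatorname{Var}u$. ∎

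### 5.4. Envelopes

Call an interval $[t_0,t_1]$ *regular* if, on its interior:

- the $q_i$ have a fixed order, and each is either identically zero or positive and $C^1$;
- the rates $\dot q_i/q_i$ of the positive coordinates have fixed signs and a fixed order.

By Section 2.4, every phase splits into $O(1)$ regular intervals.

An *envelope* for a set $U$ of coordinates is a positive, nondecreasing Lipschitz function $\rho$ such that, almost everywhere,
$$\dot\rho/\rho\ \ge\ \gamma\,\dot q_i/q_i\qquad\text{whenever } i\in U\text{ and }q_i>\rho .$$

**Lemma 2.** *Suppose that $q_i\le\Lambda$ on a regular interval, for all $i\in U$. For each $\rho_0>0$ there is an envelope for $U$ with $\rho(t_0)=\rho_0$ and*
$$\rho\le\max\big\{\rho_0,\ \Lambda(\rho_0/\Lambda)^{\theta^{2n}}\big\}.$$
*It has at most $n+1$ pieces, each of which is constant or a multiple of some $q_i^\gamma$.*

*Proof.* If $\rho_0\ge\Lambda$ or $\alpha=1$, take $\rho$ constant. Otherwise consider only the $i\in U$ with $\gamma\dot q_i>0$, ranked by $\gamma\dot q_i/q_i$, with ties broken by index. We proceed in stages. A stage starting at time $s$ selects an index $i$ and sets $\rho(t)=\rho(s)(q_i(t)/q_i(s))^\gamma$. If no index is available, $\rho$ stays constant.

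For $\alpha>1$, select the highest-ranked $i$ with $q_i(s)\ge\rho(s)$. End the stage when a higher-ranked coordinate reaches $\rho$ (any ranked coordinate, if none was selected). During the stage, $\rho(t)\le\rho(s)(\Lambda/\rho(s))^\gamma$.

For $\alpha<1$, select the highest-ranked $i$ with $q_i(s)>\rho(s)$, and end the stage when $q_i=\rho$. From then on $q_i\le\rho$. During the stage, $\rho(t)\le\rho(s)(\Lambda/\rho(t))^{|\gamma|}$.

In both cases no index is selected twice, and each stage gives $\rho(t)/\Lambda\le(\rho(s)/\Lambda)^{\theta^2}$. ∎

Given an envelope $\rho$ for $U$ and a constant $M\ge1$, put
$$\ell=M\rho,\qquad y_i=\max(q_i,\rho),\qquad P_i=(y_i/\ell)^\alpha,\qquad a_i=\frac{\ell^\alpha}{\alpha\max(q_i,\ell)^{\alpha-1}}. \tag{4}$$
Direct substitution shows that $v=a_i\chi_{P_i}(\pi)$ is equivalent to $\pi=\psi_\alpha(y_i,v)/\ell^\alpha$.

**Lemma 3.** *(a) For $i\in U$, both $a_i$ and $a_i\int_0^\nu\chi_{P_i}$ are nondecreasing in time, for each $\nu$.*

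*(b) For each $\varepsilon>0$, the following holds once $M$ exceeds a constant depending only on $\varepsilon$ and $\alpha$. Let $|\pi|\le1$. Suppose that either $v=a_i\chi_{P_i}(\pi)$, or $v=a_i\pi$ and $q_i\ge M\ell$. If $|y'-y_i|\le2\rho$ and $y'+v\ge-\rho$, then*
$$|f(y'+v)-f(y')-\ell^\alpha\pi|\le\varepsilon\ell^\alpha .$$

The proof is in Appendix B.

### 5.5. Completing the Proof

**The case $\alpha=1$.** Let $z$ be $\delta$-descending. Since $\|f(q+z)-f(q)-z\|\le\delta$, condition (1) gives $e^Tz\ge-(1+K_0)\delta$ whenever $c_e>0$. Apply Proposition 2 with $h=n$, all $a_i$ equal to $a=(1+K_0)\delta/\eta$, and $\pi=z/a$. By continuity, $\|z\|$ never reaches $a$. Proposition 1 now gives the result, with no reference to phases.

**The case $\alpha>1$.** The main step is the following.

**Claim 1.** *There is a constant $C_2$ such that every $\delta$-descending path on a phase starting at $t_0$ satisfies $\|z\|\le C_2(\|z(t_0)\|+\delta)$.*

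*Proof of Claim.* Rescaling space and time by the same factor preserves phases, and preserves descending paths if $\delta$ is rescaled too. So it suffices to show that $\|z\|\le1$ whenever $\|z(t_0)\|+\delta$ is below a positive constant.

*Step 1: subdivision.* Fix $G>1$ with $2G^{1-\alpha}\le\eta$. By Section 2.4, the phase splits into $O(1)$ regular intervals on each of which, after relabeling:

- $q_1\ge\dots\ge q_n$;
- each $q_i$ stays on one side of each of the levels $1,G,\dots,G^{n+1}$;
- the function $(q_j/q_i)^{\alpha-1}$ has variation at most $\eta$ whenever $i<j$ and $q_i>0$.

We will find a constant $c>0$ such that, on any one of these intervals $[t_0,t_1]$ and for all $\rho_0$ below a positive constant,
$$\|z(t_0)\|\le c\rho_0\ \text{ and }\ \delta\le\rho_0\quad\Longrightarrow\quad\sup\|z\|=O\big(\rho_0^{\theta^{2n}}\big). \tag{5}$$
Applying (5) a bounded number of times then proves the claim.

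One of the $n+1$ gaps between consecutive levels contains no $q_i$. So there are $h$ and $\Lambda\in[1,G^n]$ with
$$q_i\ge G\Lambda\quad(i\le h),\qquad q_i\le\Lambda\quad(i>h).$$
Let $\rho$ be the envelope of Lemma 2 for $U=\{i:i>h\}$, so that $\rho=O(\rho_0^{\theta^{2n}})$. Use the notation (4). We will choose $M$ large and $c$ small, and then take $\rho_0$ small. In particular, we may assume $M\ell\le1$.

We have $a_1\le\dots\le a_n$. For $i\le h$, the function $a_i$ is a product of two monotone functions, so
$$\operatorname{Var}_{[t_0,t]}a_i\le\frac2\alpha\,\ell(t)^\alpha(G\Lambda)^{1-\alpha}. \tag{6}$$
If $h<n$, then $a_{h+1}\ge\ell^\alpha\Lambda^{1-\alpha}/\alpha$. Together with the choice of $G$ and of the subdivision, this gives condition 4 of Proposition 2.

*Step 2: splitting the path.* We write $z=u+v$, with $v(t_0)=0$. At each time, each direction $e$ is assigned either to $u$ or to $v$. This splits $c_e$ as $c_e^u+c_e^v$, where one of the two terms is zero. Define $v$ and $\pi$ by
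$$\begin{aligned}
&a_i\dot\pi_i=-\textstyle\sum_ec_e^ve_i,&&v_i=a_i\pi_i&&(i\le h),\\
&\dot v_i=-\textstyle\sum_ec_e^ve_i,&&v_i=a_i\chi_{P_i}(\pi_i)&&(i>h).
\end{aligned}$$
Then $\dot u=-\sum_ec_e^ue+\dot b$, where $\dot b_i=-\dot a_i\pi_i$ for $i\le h$ and $\dot b_i=0$ otherwise.

We run this construction until $t_1$, or until equality first occurs in one of
$$\|\pi\|\le1,\qquad Y(t):=\frac{\|u(t_0)\|}{\rho_0}+\int_{t_0}^t\frac{\|\dot u\|}{\rho}\ \le\ \frac12. \tag{7}$$
Since $\rho$ is nondecreasing, (7) implies $\|u\|\le\rho/2$. Let
$$d_i=\int_0^1\alpha(y_i+su_i)^{\alpha-1}ds,\qquad\text{so that}\qquad Du=f(y+u)-f(y).$$

The assignment is made on a time grid. Throughout a grid cell, $e$ is assigned to $u$ if $e^TDu\ge2\rho_0^\alpha$ at the left endpoint, and to $v$ otherwise. Under (7), $Du$ has a modulus of continuity that does not depend on the grid. For a fine enough grid,
$$c_e^u>0\ \Longrightarrow\ e^TDu\ge\rho_0^\alpha,\qquad c_e^v>0\ \Longrightarrow\ e^TDu\le3\rho_0^\alpha. \tag{8}$$

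*Step 3: the weight of $v$.* We have $f(q+u)-f(q)=Du+O(\rho^\alpha)$. Indeed, the $i$th entries agree if $q_i\ge\rho$, and otherwise both are $O(\rho^\alpha)$. By (1) and (8), $c_e^v>0$ implies
$$e^T\big(f(q+u+v)-f(q+u)\big)\ge-O(\rho^\alpha)=-O(M^{-\alpha})\,\ell^\alpha .$$
Apply Lemma 3(b) with $y'=q_i+u_i$. For $M$ large, we get $e^T\pi\ge-\eta$ whenever $c_e^v>0$. Lemma 3(a) supplies condition 3 of Proposition 2. Hence $\|\pi\|\le1/2$.

*Step 4: the displacement of $u$.* We first check (3). Write $d_i=\alpha y_i^{\alpha-1}\varphi(u_i/y_i)$, where $\varphi$ is smooth and positive on $[-1/2,1/2]$. Then $d_i/(d_i+d_j)$ is a Lipschitz function of
$$\frac{y_i^{\alpha-1}}{y_i^{\alpha-1}+y_j^{\alpha-1}},\qquad\frac{u_i}{y_i},\qquad\frac{u_j}{y_j}.$$
By Lemma 2 and Section 2.4, the $y_i$ belong to a fixed definable family. So the first of these quantities has variation $O(1)$, and each $y_i$ has $O(1)$ intervals of monotonicity. On each such interval, integration by parts and (7) give
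$$\int|u_i|\,\big|d(1/y_i)\big|\le\sup\frac{|u_i|}{y_i}+\int\frac{|\dot u_i|}{y_i}\le1 .$$
Thus $\operatorname{Var}(u_i/y_i)=O(1)$, and (3) holds with a constant $V$ independent of $M$, $c$ and $\rho_0$.

By (6), $\operatorname{Var}_{[t_0,t]}b\le2n\ell(t)^\alpha$. Proposition 3 and (8) yield
$$\operatorname{Var}_{[t_0,t]}u\le C_1\big(c\rho_0+2nM^\alpha\rho(t)^\alpha\big).$$
Integrating by parts against $1/\rho$, and using $\alpha>1$, we obtain
$$Y(t)\le(1+C_1)c+\frac{2\alpha nC_1M^\alpha}{\alpha-1}\,\rho(t)^{\alpha-1}.$$
Take $c=1/(8+8C_1)$. For small $\rho_0$, this gives $Y\le1/4$.

Steps 3 and 4 show that equality never occurs in (7), so the construction reaches $t_1$. Finally, $\|u\|\le\rho/2$ and $|v_i|=O(a_i)=O(\ell)$. This proves (5). ∎

Over $N$ phases, Claim 1 gives $\|z\|\le C_3^N\delta$ when $z(0)=0$, for a constant $C_3\ge1$. Apply Proposition 1 with $L'=(2KC_3^N)^\alpha L$. For as long as $\|z\|\le L'$,
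$$\|z\|\le KC_3^N\Delta^{1/\alpha}L'^{\,1-1/\alpha}\le L'/2 .$$
So this estimate holds on all of $[0,k]$, and Part (a) follows.

**The case $\alpha<1$.** Let $z$ be the path of Proposition 1, with $\delta=K\Delta$. Consider a regular interval, relabeled so that $q_1\le\dots\le q_n$. Let $\rho$ be an envelope for all coordinates, with $\rho_0=\rho(t_0)\ge\delta$. We show that, for a large constant $M$,
$$\|f(q+z)-f(q)\|\le\rho_0^\alpha\ \text{ at }t_0\quad\Longrightarrow\quad\|f(q+z)-f(q)\|\le(M\rho)^\alpha\ \text{ throughout}. \tag{9}$$

Use (4), take $h=0$, and put $\pi_i=\psi_\alpha(y_i,z_i)/\ell^\alpha$. Again $a_1\le\dots\le a_n$. At $t_0$ there are two possibilities for each $i$. If $q_i\ge\rho_0$ and $q_i+z_i\ge0$, then $\psi_\alpha(y_i,z_i)=f(q_i+z_i)-f(q_i)$. Otherwise $y_i=\rho_0$ and $|z_i|=O(\rho_0)$. In both cases $|\pi_i(t_0)|=O(M^{-\alpha})$.

While $\|\pi\|\le1$, condition (1) and Lemma 3, with $y'=q_i$, give the hypotheses of Proposition 2. Hence $\|\pi\|\le1/2$ throughout, and Lemma 3(b) gives (9).

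Now split $[0,k]$ into $O(N)$ regular intervals and apply (9) successively, starting with $\rho_0=\delta$. We obtain $\|f(q+z)-f(q)\|\le\bar\rho^{\,\alpha}$ at time $k$, for a number $\bar\rho$ determined by the envelopes. By the mean value theorem for $x^{1/\alpha}$,
$$\|z(k)\|\le\delta+O\big(\bar\rho^{\,\alpha}(L+\bar\rho)^{1-\alpha}\big). \tag{10}$$

For Part (b), use the envelope $\rho(t)=\rho_0\prod_i(q_i(t)/q_i(t_0))^\gamma$, where the product is over the decreasing coordinates. It is at most $\rho_0\Gamma^{n|\gamma|}$, so $\bar\rho\le(2\Gamma)^{O(N)}\Delta$.

For Part (c), use Lemma 2 with $\Lambda=L$. This gives $\bar\rho\le C_4^NL(\Delta/L)^{c_4^N}$, for constants $C_4$ and $c_4\in(0,1)$.

Substituting these bounds into (10) completes the proof of Theorem 1. ∎

## 6. Proof of Theorem 2

We show that switching times cannot accumulate at a point, from either side. Both directions follow from one lemma, which needs neither convexity nor a Lipschitz gradient.

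**Lemma 4.** *Let $H:\mathbb R^m\to\mathbb R$ be definable and $C^1$. Let $\sigma:[0,\tau_0]\to\mathbb R^m_+$ be Lipschitz, with $\sigma(0)=0$. Suppose that, almost everywhere, $\sigma'$ is a probability vector supported on the indices $j$ that maximize $\partial_jH(\sigma)$. Then, for all small $\tau$, every $j$ with $\sigma_j(\tau)>0$ maximizes $\partial_jH(\sigma(\tau))$.*

*Proof.* Let $\mathcal M(s)=\max_j\partial_jH(s)$ and $\kappa_j=\mathcal M-\partial_jH\ge0$. We must show that $\kappa(\sigma)^T\sigma=0$ near 0.

Along any $C^1$ curve $s(\tau)\ge0$ with $\sum_js_j=\tau$,
$$\frac{d}{d\tau}H(s)=\mathcal M(s)-\kappa(s)^Ts'. \tag{11}$$
Suppose that each $s_j'$ has constant sign near $0$, as is the case for definable curves. Since $0\le s_j\le\tau$, either $s_j\equiv0$ or $s_j'>0$. Hence
$$\kappa^Ts'\ge0,\quad\text{with equality only if }\kappa^Ts=0. \tag{12}$$

Let
$$\Sigma(\tau,\zeta)=\Big\{s\ge0:\ \sum_js_j=\tau,\ H(s)=\zeta\Big\},$$
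and let $\Omega$ be the set of $(\tau,\zeta)$ with $\tau>0$ and $\Sigma(\tau,\zeta)\neq\emptyset$. Let $\phi(\tau,\zeta)$ be the minimum of $\mathcal M$ on $\Sigma(\tau,\zeta)$, and let $\hat s(\tau,\zeta)$ be a definable minimizer.

Call a $C^1$ function $g$ with graph in $\Omega$ a *supersolution* if $g'\ge\phi(\tau,g)$. The function $g_0=H(\sigma)$ is one, because $g_0'=\mathcal M(\sigma)$. In contrast, applying (11) and (12) to $\hat s(\tau,\xi(\tau))$ shows that every definable $\xi$ with graph in $\Omega$ satisfies
$$\xi'\le\phi(\tau,\xi)\quad\text{near }0. \tag{13}$$

*Step 1: supersolutions do not oscillate.* For any definable function $\xi$ there is $C$ such that, for all $(\tau,\zeta)\in\Omega$ with $\tau$ small,
$$\phi(\tau,\zeta)\ge\xi'(\tau)-C|\zeta-\xi(\tau)|/\tau .$$
For $\zeta=\xi(\tau)$ this is (13). If no $C$ worked for the other values of $\zeta$, definable choice would give a curve $\zeta(\tau)\ne\xi(\tau)$ along which $\tau(\xi'-\phi)/|\zeta-\xi|\to\infty$. By (13) applied to $\zeta$, this ratio is at most $\tau|\xi'-\zeta'|/|\xi-\zeta|$, which is bounded by Section 2.4.

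So for a supersolution $g$, the difference $W=g-\xi$ satisfies $W'\ge-C|W|/\tau$. Thus $\tau^CW$ is nondecreasing where $W>0$, and $\tau^{-C}|W|$ is nonincreasing where $W<0$. It follows that, near 0, one of
$$W>0,\qquad W\equiv0,\qquad W\le-c\tau^C\ \text{ for some }c>0 \tag{14}$$
holds throughout. Consequently, near 0 the graph of $g$ lies in a single cell of any given cell decomposition, and every definable function has constant sign along it.

*Step 2: $g_0$ is definable near 0.* Suppose not. Then near 0 its graph lies in an open cell $\{\xi_1(\tau)<\zeta<\xi_2(\tau)\}\subseteq\Omega$ on which $\phi$ and $\hat s$ are $C^1$. By (14), there is a definable $\xi_3$ with $g_0<\xi_3<\xi_2$.

For a small $\tau_1$, solve $g'=\phi(\tau,g)$ backward from $g(\tau_1)=g_0(\tau_1)$. Comparison with the supersolution $g_0$, and with $\xi_3$ through (13), gives $g_0\le g\le\xi_3$. Hence $g$ exists on all of $(0,\tau_1]$ and stays in the cell.

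Let $s(\tau)=\hat s(\tau,g(\tau))$. Each $s_j'=\partial_\tau\hat s_j+\phi\,\partial_\zeta\hat s_j$ is a definable function evaluated along the graph of $g$. By Step 1, it has constant sign near 0. Since $H(s)=g$ and $g'=\mathcal M(s)$, relations (11) and (12) give $\kappa_js_j=0$ for all $j$.

At such a point, differentiate $H(\hat s)=\zeta$ and $\sum_j\hat s_j=\tau$ with respect to $\zeta$. This yields
$$1=-\sum_j\kappa_j\,\partial_\zeta\hat s_j .$$
But if $\kappa_j>0$, the non-negative function $\hat s_j$ vanishes at this point, and so does its derivative. The right-hand side is therefore zero, a contradiction.

*Step 3: conclusion.* Consider the set of $\tau$ for which some $s\in\Sigma(\tau,g_0(\tau))$ has $\mathcal M(s)=g_0'(\tau)$ and $\kappa(s)^Ts>0$. By Step 2, this set is definable near 0. If the lemma failed, the set would accumulate at 0, and hence contain an interval $(0,\tau_1)$. A definable selection $s(\tau)$ on that interval has $\kappa^Ts'=0$ by (11), which contradicts (12). ∎

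*Proof of Theorem 2.* Fix a fluid solution $q$ and a time $t_0$. Apply Lemma 4 with
$$\sigma_\mu(\tau)=\int_{t_0}^{t_0+\tau}s_\mu(t)\,dt,\qquad H(x)=-\Phi\Big(q(t_0)+\sum_\mu x_\mu\omega_\mu\Big).$$
The indices that maximize $\partial_\mu H(\sigma(\tau))$ form exactly $\mathcal S(q(t_0+\tau))$. Since $\sigma$ is nondecreasing, its support $J$ is the same for all small $\tau>0$. By the lemma and continuity, $[t_0,t_0+\tau]$ is a phase for small $\tau$.

For $t_0>0$, the same argument with $\sigma_\mu(\tau)=\int_{t_0-\tau}^{t_0}s_\mu$ and $H(x)=\Phi(q(t_0)-\sum_\mu x_\mu\omega_\mu)$ shows that $[t_0-\tau,t_0]$ is a phase. By compactness, $[0,T]$ is a finite union of phases.

The proof of Theorem 1 did not use uniqueness. So the first assertion of Corollary 2 now holds for every fluid solution. Take $A\equiv\lambda$. The same scaled queue processes then converge to every fluid solution with the given initial state, and these solutions must coincide. ∎

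## 7. Discussion

### 7.1. Main Results

For $\alpha\ge1$, the MW-$\alpha$ policy tracks every fluid solution with error $O(\Delta^{1/\alpha}L^{1-1/\alpha})$, and this order is attained. The fluid solution affects the constant only through its number of phases. Among power weights, a bound that is linear in $\Delta$ on all networks holds only for $\alpha=1$. The results are deterministic, so they apply to dependent and adversarial arrivals alike.

### 7.2. Open Problems

For $\alpha<1$, we have not obtained the exponent $\alpha$ along fluid solutions in which a queue drains to zero. The proof of Claim 1 uses the fact that, for $\alpha>1$, the weights of short queues respond least to displacement. For $\alpha<1$ they respond most.

We also do not know whether the number of phases is bounded in terms of the network and $\alpha$ alone. Such a bound would make the constant in Theorem 1(a) uniform. Finally, weight functions other than powers remain to be treated.

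## Appendix A. Proof of Lemma 1

Let $c_0\in(0,1]$ be a lower bound on the absolute values of the entries by which we divided in forming the sets $\mathcal E_j$. Let $K_0\ge1$ bound the $\ell^1$ norms of the members of $\mathcal E$. Set $p_{2^m}=\varepsilon$. For $l=2^m-1,\dots,0$, use (2) to choose first $s_l\in(0,1]$ and then $p_l\in(0,p_{l+1}/(4n)]$ such that
$$|\nu-\pi|\le2s_l\ \Rightarrow\ \beta_P(\nu,\pi)<\frac{p_{l+1}}2,\qquad
\beta_P(\nu,\pi)\le2np_l\ \Rightarrow\ |\nu-\pi|\le\frac{c_0^ns_l}{2K_0}.$$
Put $\eta'=\frac12c_0^n\min_ls_l$. Let $(J,\nu)$ be a maximizer, and let $l=l(J)$.

*The vector $\nu$ is close to $\pi$.* Fix $j$. Remove the indices $i\le j$ from $J$, and replace $\nu_i$ by $\pi_i$ for $i\le j$. The new pair is admissible, because the remaining constraints involve only later coordinates. The reward drops by at most $2na_jp_l$. By optimality, $\beta_{P_j}(\nu_j,\pi_j)\le2np_l$. Hence
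$$\|\nu-\pi\|\le c_0^ns_l/(2K_0). \tag{15}$$

*If $j\notin J$ and $e\in\mathcal E_j$, then $|e^T\nu|>s_l$.* Otherwise, replace $\nu_j$ by $\nu_j-e^T\nu$, which lies within $2s_l$ of $\pi_j$, and replace $J$ by $J'=\{j\}\cup(J\cap(j,m])$. The new pair is admissible, and $l(J')\ge l+1$. The reward rises by at least $a_j(p_{l+1}-2np_l)\ge a_jp_{l+1}/2$. The subtracted sum rises by less than $a_jp_{l+1}/2$. This contradicts optimality.

*Every $e\in\mathcal E_j$ has $e^T\nu=0$ or $|e^T\nu|>c_0^{m-j}s_l$.* We use downward induction on $j$. The case $j\notin J$ was just proved. If $j\in J$, choose $e'\in\mathcal E_j$ orthogonal to $\nu$. Then $e^T\nu=(e-e')^T\nu$. The vector $e-e'$ is either zero or a multiple of a member of a later $\mathcal E_i$, with a factor of absolute value at least $c_0$. The induction hypothesis applies.

It follows that each $e\in\mathcal E$ has $e^T\nu=0$ or $|e^T\nu|>c_0^ns_l$. If $e^T\pi\ge-\eta'$, then (15) gives $e^T\nu\ge-c_0^ns_l$. Hence $e^T\nu\ge0$. ∎

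## Appendix B. Proof of Lemma 3

(a) Almost everywhere on $\{q_i\le\ell\}$ we have $\dot a_i/a_i=\dot\rho/\rho\ge0$. Where $q_i>\ell$, the envelope condition gives
$$\frac{\dot a_i}{a_i}=\alpha\frac{\dot\rho}\rho-\frac{\alpha^2}{\alpha+1}\,\gamma\,\frac{\dot q_i}{q_i}\ \ge\ 0 .$$

Let $E(y,v)=\int_0^v\psi_\alpha(y,s)\,ds$. We claim that, for $y>0$ and $v\ne0$,
$$y\,\partial_yE=\alpha\gamma\,\iota\,E\qquad\text{for some }\iota\in[0,1]. \tag{16}$$

Suppose first that $x=y+v\ge0$. Taylor's formula gives
$$E=\alpha\int_y^x(x-s)s^{\alpha-1}ds,\qquad\partial_yE=\alpha(\alpha-1)\int_y^x(x-s)s^{\alpha-2}ds .$$
So $y\,\partial_yE/E$ is $\alpha-1$ times the mean of $y/s$ under the density proportional to $|x-s|s^{\alpha-1}$ between $x$ and $y$. If $x>y$, this mean is at most 1. If $x<y$, the density is a nondecreasing multiple of $s^\alpha$ on $(0,y)$. Since $y/s$ is decreasing, its mean is at most its mean under $s^\alpha$, which is $(\alpha+1)/\alpha$. As $(\alpha-1)(\alpha+1)/\alpha=\alpha\gamma$, we get (16).

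If $v<-y$, then
$$E=\frac{|v|^{\alpha+1}+(\alpha-1)y^{\alpha+1}}{\alpha+1}\ge\frac{\alpha\,y^{\alpha+1}}{\alpha+1},\qquad y\,\partial_yE=(\alpha-1)y^{\alpha+1},$$
and (16) holds again.

The envelope condition and $\gamma\le1$ give $\max(\gamma\dot y_i/y_i,0)\le\dot\rho/\rho$ almost everywhere. By (16), $E(y_i,v)/\ell^\alpha$ is nonincreasing in time for each $v$. Its convex conjugate in $v$, which is $a_i\int_0^\nu\chi_{P_i}$, is therefore nondecreasing.

(b) By homogeneity take $\ell=1$, so that $\rho=1/M$. Suppose that the claim fails along a sequence with $M\to\infty$. Pass to a subsequence on which $y_i$ converges in $[0,\infty]$.

If the limit is finite, the first alternative eventually holds and $v$ is bounded. At any limit point, $y'=y_i$ and $y_i+v\ge0$. So $f(y'+v)-f(y')=\psi_\alpha(y_i,v)=\pi$ there, a contradiction.

If $y_i\to\infty$, then $v/y_i\to0$ under either alternative. Both $\pi$ and $f(y'+v)-f(y')$ then equal $(1+o(1))\,\alpha y_i^{\alpha-1}v$. Since $|\pi|\le1$, their difference tends to zero, again a contradiction. ∎
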